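# Protection and Reversibility in Share Constrained Network Slicing

Claude

*Autonomous unpublished manuscript*

*Abstract*—Share Constrained Proportionally Fair (SCPF) allocation is meant to provide statistical multiplexing while protecting network slices from each other. We determine when it does so for elastic traffic. A slice's users arrive as Poisson streams, follow Markov routing, and need an exponential amount of work at each station. The slice is *protected* if every load that is stable under static slicing stays stable whatever the other slices do. For a slice using three or more stations, we prove that SCPF protects it if and only if its routing is reversible. This follows from a characterization of all protective *regular* weight rules, i.e., continuous, scale-invariant functions of the slice's queue lengths that put weight on exactly the occupied stations. On three or more stations, SCPF is the only regular rule that protects all reversible routings. No regular rule protects all routings, although each routing has one that protects it. In the reversible case we give a backlog bound that equals the static slicing value when station loads are equal. By contrast, a slice with share at most 1/40 on a chain of $B$ stations can be destabilized at an $O(\log B/B)$ fraction of its static capacity, by a schedule of competing load fixed in advance. With class-based routing, two SCPF slices with Poisson traffic can be unstable although no station is overloaded.

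## I. Introduction

A tenant that buys a share of a network expects to be able to use it regardless of its neighbors. Static slicing meets this expectation by reserving that share of every station, and gives up statistical multiplexing in return. Zheng, Caballero, de Veciana, Baek and Banchs [1] study an alternative, SCPF. Each slice splits one network-wide share evenly among its users, and each station serves users according to the resulting weights. A slice may then receive very little at a particular station. Its protection rests on the fact that the other slices have only a bounded amount of weight to spend.

In [1] the time a user spends at a station does not depend on the rate it receives. We keep the arrival and routing model of [1] but make the users *elastic*: a user moves on when its work is done, as with downloads or requests passing through a chain of network functions. Allocations now affect backlogs, which in turn determine allocations. The basic question becomes whether a slice whose traffic fits in its share is always stable.

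Every snapshot of the system suggests that it is. Divide each user's bit transmission delay under SCPF by its value under static slicing in the same state. The average of this ratio over the slice never exceeds one (Lemma 1). Yet the slice's backlog can grow without bound. On three or more stations, what decides the matter is the reversibility of the slice's routing. In particular, a slice whose users cross radio, transport and core resources in sequence is not protected.

*Related work.* The closest protection results concern snapshots. Caballero et al. [2, Lemma 1] show that a slice which knows the others' weights can choose its own so as to match its static rates. Brânzei, Gkatzelis and Mehta [4] give bids that secure a proportional share of utility in a one-shot market. Zheng and de Veciana [3, Theorem 3] show that the multi-resource form of SCPF gives each slice at least its static logarithmic utility in every state. They also study the stability of the whole network when elastic users hold several resources simultaneously. Here users visit resources in sequence, and we study one slice with no assumption on the others' traffic.

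We use several known ideas. Reversible routing is treated by Kelly [5]. Scheduling by the gradient of a potential goes back to backpressure [8] and its generalizations [9]. In consumer theory, failure of integrability is equivalent to the existence of Ville cycles [10], and integrability also appears as a condition on approachability strategies [11]. Our necessity proof turns such a cycle into a divergent trajectory of a stochastic network. Theorem 2 adapts a Lyapunov function of Paganini et al. [12]. Theorem 7 reproduces the oscillation of Rybko and Stolyar [6] without priorities; see [7] for related instabilities under per-flow schedulers.

*Contributions of this paper.* First, for reversible routing we bound the mean backlog under SCPF against arbitrary competitors (Theorem 1). Without routing, a bound larger by a logarithmic factor holds for all file size distributions with finite mean (Theorem 2). Second, we prove that a regular rule protects a routing exactly when it is a gradient rule for it (Theorem 3). On three or more stations this yields our main results: the reversibility criterion for SCPF (Theorem 4) and the uniqueness of SCPF among regular rules (Theorem 5). Third, for small shares we find the worst-case loss of capacity up to a logarithmic factor (Theorem 6). Finally, we show that with class-based routing SCPF can be unstable even under stationary, subcritical traffic (Theorem 7).

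## II. System Model

### A. Resources and Elastic Traffic

We follow one slice, with share $s\in(0,1)$, which uses a set $\mathcal B$ of $B$ unit capacity stations. Its users arrive at station $b$ as a Poisson process of rate $\gamma_b\ge0$. After service at $i$, a user moves to $j\ne i$ with probability $q_{ij}$, and leaves with the remaining probability. The matrix $Q=(q_{ij})$ has spectral radius less than one, and we assume that all the flows $\kappa=(I-Q^T)^{-1}\gamma$ are positive. We call $(\gamma,Q)$ the slice's *routing*. It is *reversible* if
$$\kappa_iq_{ij}=\kappa_jq_{ji}\qquad\text{for all } i,j\in\mathcal B .$$
For example, $Q=0$ is reversible, and a directed chain is not.

Each visit to $b$ requires an independent exponential amount of work with mean $m_b$. The load is $\rho_b=\kappa_bm_b$, and $\bar\rho=\max_b\rho_b$. Let $N_b(t)$ be the number of the slice's users at $b$, and let $n=\sum_bN_b$. We measure performance by
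$$\bar n=\limsup_{t\to\infty}\frac1t\int_0^t\mathbb E\,n(t')\,dt' .$$

Two matrices will be used throughout:
$$M=(I-Q^T)\,\mathrm{diag}(\kappa),\qquad G=M^{-1}=\mathrm{diag}(\kappa)^{-1}\sum_{k\ge0}(Q^T)^k. \tag{1}$$
The off-diagonal entries of $M$ are nonpositive and its column sums are nonnegative. The matrix $G$ is nonnegative, with $G_{bb}\ge1/\kappa_b$ and $G\gamma=\mathbf 1$. The routing is reversible exactly when $M$, or equivalently $G$, is symmetric.

We call $(GN)_b$ the *lag* at $b$. It is the expected number of services that $b$ still owes to the users present, divided by $\kappa_b$.

### B. Resource Sharing and Protection

**Definition 1.** *Static Slicing (SS): the slice receives a fraction $s$ of every station.*

Under SS the slice is a Jackson network. It is stable exactly when $\bar\rho<s$, and then $\bar n=\sum_b\rho_b/(s-\rho_b)$.

**Definition 2.** *A weight rule assigns a probability vector $\phi(z)$ to each $z\in\mathbb R_+^B\setminus\{0\}$, and the slice places weight $s\phi_b(N)$ on station $b$. The rule is regular if it is continuous, $\phi(cz)=\phi(z)$ for all $c>0$, and $\phi_b(z)>0$ exactly when $z_b>0$. SCPF is the regular rule $\phi(z)=z/\|z\|_1$.*

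The other slices, jointly called the *competitor*, place weights $a_b(t)\ge0$ with $\sum_ba_b(t)\le1-s$. These may depend on the past in any way. If the other slices use SCPF, then $a(t)$ is their share weighted relative load. The total weight at $b$ is $g_b=s\phi_b+a_b$, and the slice receives the fraction
$$f_b=\frac{s\phi_b}{g_b},$$
with $f_b=0$ where it has no weight. Its users at $b$ share this fraction equally.

Put $u_b=f_b/\rho_b$. Services at $b$ complete with intensity $\kappa_bu_b$, so
$$Y(t)=N(t)-N(0)-\int_0^tM(\mathbf 1-u)\,dt' \tag{2}$$
is a martingale with bounded jumps and bounded jump rates.

**Definition 3.** *A rule protects a routing if $\bar n<\infty$ for all $(m_b)$ with $\bar\rho<s$, all competitors and all initial states. A competitor destabilizes the slice if, from every initial state, $\liminf_{t\to\infty}n(t)/t>0$ with positive probability.*

A destabilized slice has $\bar n=\infty$, by Fatou's lemma. The next lemma describes exactly what the competitor can do at one instant. Its sums run over the stations with $\phi_b>0$.

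**Lemma 1.** *The competitor can impose fractions $f_b\in(0,1]$ at these stations if and only if*
$$\sum_b\frac{\phi_b}{f_b}\le\frac1s. \tag{3}$$
*Moreover,*
$$\sum_b\phi_bf_b\ge s,\qquad \sum_b\phi_bu_b\ge\frac{s}{\langle g,\rho\rangle}\ge\frac s{\bar\rho}. \tag{4}$$

*Proof.* Imposing $f_b$ takes weight $a_b=s\phi_b(1/f_b-1)$, and summing gives (3). Also $\sum_b\phi_b/u_b\le\langle g,\rho\rangle/s$ and $\|g\|_1\le1$. Jensen's inequality now gives (4). □

## III. Performance under Reversible Routing

**Theorem 1.** *Suppose the routing is reversible and the slice uses SCPF. If $\langle g(t),\rho\rangle\le r<s$ whenever $n(t)>0$, then*
$$\bar n\le\frac{Br}{s-r}. \tag{5}$$
*In particular, if $\bar\rho<s$, then $\bar n\le B\bar\rho/(s-\bar\rho)$ against every competitor.*

The proof is in Appendix A. When the loads $\rho_b$ are equal, the last bound is exactly the mean backlog under SS. The competitor $a=(1-s)\phi(N)$ attains it, since it makes $f_b=s$ at all occupied stations. For such a slice, static slicing is therefore the worst case of SCPF.

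The bound (5) improves when the network's weights are closer to orthogonal to the slice's load. Thus the inner product that governs multiplexing gains in [1] also appears for elastic traffic.

If each user is served at a single station, the exponential assumption can be removed.

**Theorem 2.** *Let $Q=0$, and let the file sizes at station $b$ be i.i.d. with any distribution of finite mean $m_b$. If $\theta=\bar\rho/s<1$, then under SCPF, against every competitor,*
$$\bar n\le\frac{\sum_b\rho_b}{s-\bar\rho}\cdot\frac1\theta\ln\frac1{1-\theta}.$$
*This holds even if the competitor sees the residual file sizes.*

The proof is in Appendix B.

## IV. Characterization of Protection

### A. Gradient Rules

**Definition 4.** *A regular rule $\phi$ is a gradient rule for a routing if there is a positive $C^1$ function $L$ on $(0,\infty)^B$, homogeneous of degree one, such that $M^T\nabla L(z)$ is a multiple of $\phi(z)$ at every point. That is,*
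$$\phi_b\ \propto\ \kappa_b\Big(\partial_bL-\sum_jq_{bj}\,\partial_jL\Big).$$

**Theorem 3.** *A regular rule protects a routing if and only if it is a gradient rule for that routing. If it is not, there is $\theta<1$ such that, whenever $\theta s\le\rho_b<s$ for all $b$, some competitor destabilizes the slice.*

The proof is in Appendices C and D. The criterion does not involve $s$.

To see where it comes from, note that the lag $T_b=(GN)_b$ has drift $1-u_b$. Suppose all loads are close to $s$ and the lags move slowly. To first order, (3) then reads $\sum_b\phi_b\,dT_b\le0$. The competitor can raise one lag only by lowering others, at exchange rates $\phi$ that the slice itself sets. If these rates come from a potential, no sequence of exchanges can raise that potential. Otherwise some cycle of exchanges leaves every lag larger than before, and the competitor can repeat it at ever larger scales.

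### B. Consequences for SCPF

**Theorem 4.** *SCPF protects a routing if and only if the routing is reversible or $B\le2$.*

*In all other cases, for the loads in Theorem 3, the destabilizing weights $a(t)$ can be chosen as a deterministic function of time. For such loads there is also $c>0$ such that, for every large $P$, some deterministic competitor of period $P$ forces $\bar n\ge cP$.*

The proof is in Appendix E. The competitor thus needs no observation of the slice, and the proof shows that its schedule need only be followed approximately. A slow periodic shift in the other tenants' spatial load can cause a backlog proportional to the period. By Theorem 1, this cannot happen to a reversible slice whose load fits in its share.

It is natural to look for a better way to divide the share. The next result settles this for regular rules.

**Theorem 5.** *Let $B\ge3$.*

*(i) SCPF is the only regular rule that protects every reversible routing on $\mathcal B$.*

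*(ii) No regular rule protects every routing on $\mathcal B$.*

*(iii) Every routing is protected by some regular rule, which depends only on $(\gamma,Q)$.*

The proof is in Appendix F. Part (i) justifies equal division of the share without reference to utilities or fairness: among regular rules, protection alone forces it. Parts (ii) and (iii) show that to protect further routings, a regular rule must be adapted to the routing, and that this is enough.

## V. Loss of Capacity

### A. Service Chains

Theorem 4 concerns loads close to the share. On long routes, almost all of the share can be lost.

**Theorem 6.** *(i) For every routing and regular rule, if $\sum_b\rho_b<s$, then $\bar n<\infty$ against every competitor. In particular this holds if $\bar\rho<s/B$.*

*(ii) Let $B\ge1000$ and $s\le1/40$. Suppose users visit stations $1,\dots,B$ in order, and that*
$$\rho_b=125\,s\,\frac{\ln B}{B}\qquad\text{for all } b.$$
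*Then under SCPF a deterministic competitor destabilizes the slice.*

The proof is in Appendix G; the constants are not optimized. The competitor gathers the slice's users into waves and escorts them down the chain. Each wave is concentrated on $O(\log B)$ stations, so the same competing weight is reused all along the route.

### B. Stationary Traffic

The competitors above vary over long time scales. With class-based routing, SCPF can create such variation by itself.

Consider two stations and two SCPF slices, each with share $1/2$. Slice $i\in\{1,2\}$ has two kinds of users, with Poisson arrivals and exponential work:

- *Short* users arrive at rate $\Lambda$, need mean work $0.6/\Lambda$ at station $i$, and leave.
- *Long* users arrive at rate $1$, need mean work $\epsilon=10^{-4}$ at station $i$, then mean work $0.3$ at the other station, and leave.

Each station has total load $0.9001$.

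**Theorem 7.** *For all sufficiently large $\Lambda$, this network is transient under SCPF.*

The proof is in Appendix H. Neither slice fits in its share here, so the benchmark is full sharing. If all users had equal weights, this would be a stable product-form network of processor sharing queues [5]. The share constraint alone causes the instability.

## VI. Conclusions

For elastic Markovian traffic on three or more stations, SCPF protects exactly the reversibly routed slices, and it is the only regular rule that protects all of them. It is therefore well suited to users who are served at one base station. For directed service chains, the weights should be adapted to the routing.

We leave open the logarithmic gap in Theorem 6 and the case of general work distributions with routing. We also do not know whether competing SCPF slices with stationary Poisson traffic can destabilize a slice that fits in its share.

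## VII. Appendix

We write $\mathcal AV$ for the drift of a function $V$ of the state. For the nonnegative functions used below, Dynkin's formula shows that
$$\mathcal AV\le C-cn\ \text{ with } c>0\quad\Longrightarrow\quad\bar n\le C/c. \tag{6}$$

### A. Proof of Theorem 1

Let
$$V(N)=\tfrac12N^TGN-\tfrac12\sum_bG_{bb}N_b+\mathbf 1^TGN .$$
This is nonnegative on integer states because $G$ is nonnegative.

Since $G$ is symmetric, a jump $\Delta$ changes the first two terms by
$$N^TG\Delta+\tfrac12\Big(\Delta^TG\Delta-\sum_bG_{bb}\Delta_b\Big).$$
By (2), the first part contributes drift $N^T(\mathbf 1-u)$. The second part equals $0$ for an arrival, $G_{bb}$ for an exit from $b$, and $G_{bb}-G_{bj}$ for a move from $b$ to $j$. It therefore contributes
$$\sum_b\kappa_bu_b\Big(G_{bb}-\sum_jq_{bj}G_{bj}\Big)=\sum_bu_b(GM)_{bb}=\sum_bu_b .$$
The last term of $V$ has drift $\sum_b(1-u_b)$. Using $N_b=n\phi_b$ and (4),
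$$\mathcal AV=B+\sum_bN_b(1-u_b)\le B-(s/r-1)\,n .$$
Now apply (6). □

### B. Proof of Theorem 2

Let $\sigma_b$ be a file size at $b$, and set
$$\Phi_b(x)=\frac1{m_b}\int_0^x\mathbb P(\sigma_b>y)\,dy,\qquad\psi_b=\frac1{1-\theta\Phi_b}.$$
Then $\psi_b(0)=1$ and $\psi_b'=\theta\Phi_b'\psi_b^2$. Let $R_b(x)$ count the slice's users at $b$ with residual size above $x$. Following [12], take
$$V=\sum_b\int_0^\infty\psi_bR_b^2\,dx .$$
This is at most $n/(1-\theta)$ times the total residual work, so it is integrable at every time.

The $b$th term is the sum of $\int_0^{\min(r_i,r_j)}\psi_b$ over ordered pairs of users at $b$, including $i=j$, where the $r_i$ are residual sizes. It does not jump at departures. If $N_b>0$, service decreases it at rate
$$\frac{f_b}{N_b}\sum_{i,j}\psi_b(\min(r_i,r_j))=f_bN_b+\frac{\theta f_b}{N_b}\int\Phi_b'\psi_b^2R_b^2 .$$
Arrivals increase it at mean rate $\rho_b\int\Phi_b'\psi_b(2R_b+1)$. We have
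$$2\rho_b\psi_bR_b-\frac{\theta f_b}{N_b}\psi_b^2R_b^2\le\frac{\rho_b^2N_b}{\theta f_b},\qquad\int\Phi_b'=1,\qquad\int\Phi_b'\psi_b=\frac1\theta\ln\frac1{1-\theta}=:J .$$
By (3), (4) and $\rho_b\le\theta s$,
$$\mathcal AV\le\sum_{b:N_b>0}N_b\Big(\frac{\rho_b^2}{\theta f_b}-f_b\Big)+J\sum_b\rho_b\le-s(1-\theta)\,n+J\sum_b\rho_b .$$
Now apply (6). □

### C. From Fluid Paths to Instability

Let $z:[1,\infty)\to(0,\infty)^B$ be continuous and piecewise $C^1$. Define $\hat u=\mathbf 1-Gz'$ and $\hat f_b=\rho_b\hat u_b$. Call $z$ an *escape path* if, for some $c>0$ and all $t$ and $b$,
$$ct\le z_b(t)\le t/c,\qquad c\le\hat f_b(t)\le1,\qquad\sum_b\frac{\phi_b(z(t))}{\hat f_b(t)}\le\frac1s-c. \tag{7}$$

**Lemma 2.** *If a regular rule has an escape path, then some competitor destabilizes the slice. For SCPF the competitor can be taken deterministic. In that case there are $t_0$ and $p_0>0$ such that, from every initial state, with probability at least $p_0$ we have $n(t)\ge ct/2$ for all $t\ge t_0$.*

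*Proof.* Fix a small $\varepsilon\in(0,c/4)$, to be specified below. Write $\tilde Y(t)=Y(t)-Y(t_0)$, and let $E$ be the event that $\|\tilde Y(t)\|_\infty\le\varepsilon t$ for all $t\ge t_0$. Doob's inequality on the intervals $[2^kt_0,2^{k+1}t_0]$ shows that, given the past up to $t_0$, the event $E$ fails with probability at most $C/(\varepsilon^2t_0)$. The constant $C$ does not depend on the competitor. Choose $t_0>2/\varepsilon$ so that this bound is at most $1/2$.

*General rules.* By uniform continuity and scale invariance of $\phi$, we can choose $\varepsilon$ so that $\|N-z(t)\|_\infty\le2\varepsilon t$ implies $\sum_b\phi_b(N)/\hat f_b(t)\le1/s$. In such a state every station is occupied.

Let the competitor be absent until $t_0$. The slice is then an irreducible Jackson network, so $N(t_0)=\lceil z(t_0)\rceil$ with positive probability. From then on, the competitor imposes $f=\hat f(t)$ as long as $\|N(t)-z(t)\|_\infty\le2\varepsilon t$. Lemma 1 allows this. Up to and including the time this condition first fails, (2) gives
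$$N(t)-z(t)=N(t_0)-z(t_0)+\tilde Y(t).$$
On $E$ the right side has norm at most $1+\varepsilon t<\frac32\varepsilon t$. So the condition never fails, and $n(t)\ge ct/2$.

*SCPF.* Take any competitor that satisfies, for $t\ge1$,
$$a_b(t)\ge s\phi_b(z(t))\Big(\frac1{\hat f_b(t)}-1\Big)+\frac{sc}{2B}. \tag{8}$$
The right sides are deterministic and sum to at most $1-s-sc/2$, so this is feasible with room to spare.

If $\phi_b(N)=\phi_b(z(t))$, then $1/f_b\ge1/\hat f_b+c/(2B)$. Moreover $f_b$ is increasing in $\phi_b$, with Lipschitz constant at most $2B/c$. Hence there is $\delta>0$, independent of $t$, such that
$$\phi_b(N)\le\phi_b(z(t))+\delta\quad\Longrightarrow\quad u_b<\hat u_b(t). \tag{9}$$

For $t\ge t_0$ let $X=G(N-\tilde Y-z)$. By (2), $X$ is absolutely continuous with $X'=\hat u-u$.

Fix $k>\|Gz(t_0)\|_\infty$. With probability bounded below uniformly in the initial state, the interval $[0,t_0]$ contains no service completion and enough arrivals to give $N(t_0)\ge k\gamma$. Since $G\ge0$ and $G\gamma=\mathbf 1$, all coordinates of $X(t_0)$ are then positive. Assume that this event and $E$ both occur.

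We have $N=z+MX+\tilde Y$. As long as $X\ge0$, the sign properties of $M$ give
$$n(t)\ge\|z(t)\|_1-B\varepsilon t,\qquad N_b(t)\le z_b(t)+M_{bb}X_b(t)+\varepsilon t. \tag{10}$$
Suppose some coordinate of $X$ reaches zero, and let $X_b$ be the first. On a short interval just before this, $M_{bb}X_b(t)\le\varepsilon t$. If $\varepsilon$ is small in terms of $c$, $\delta$ and $B$, then (10) implies the hypothesis of (9) on that interval. So $X_b$ is increasing there, a contradiction. Thus $X$ stays positive, and (10) gives $n(t)\ge ct/2$ for all $t\ge t_0$. □

### D. Proof of Theorem 3

Consider the continuous one-form
$$\omega_z(y)=\frac{\phi(z)^TGy}{\phi(z)^TGz}. \tag{11}$$
Its denominator is positive on all of $\mathbb R_+^B\setminus\{0\}$. It satisfies $\omega_z(z)=1$ and $\omega_{cz}(cy)=\omega_z(y)$.

We first show that $\phi$ is a gradient rule exactly when $\omega$ integrates to zero around every $C^1$ loop in the open orthant. If $\nabla L=\lambda G^T\phi$, then Euler's identity gives $\lambda=L/(\phi^TGz)$, so $\omega=d\ln L$. Conversely, if all loop integrals vanish, then $\omega=dU$ for a $C^1$ function $U$. The function $L=e^U$ is homogeneous of degree one because $\omega_z(z)=1$, and it satisfies Definition 4.

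*Sufficiency.* Since $d\ln L=\omega$ extends continuously to $\mathbb R_+^B\setminus\{0\}$, so do $\ln L$, $\lambda$ and $\nabla L$. Set $L(0)=0$. By homogeneity and compactness of the simplex, $L(N)/n$ and $\lambda(N)$ lie between positive constants. By uniform continuity of $\nabla L$ on the simplex, a jump $\Delta$ changes $L^2$ by $2L\,\nabla L^T\Delta+o(n)$, uniformly as $n\to\infty$. Thus (2) and (4) give
$$\mathcal AL^2=2L\lambda\sum_b\phi_b(1-u_b)+o(n)\le-2L\lambda\,(s/\bar\rho-1)+o(n),$$
and (6) applies.

*Necessity.* If $\phi$ is not a gradient rule, there is a $1$-periodic $C^1$ curve $\Gamma$ in the open orthant with $\int_0^1\omega_\Gamma(\Gamma')=-2\eta<0$. Define
$$\chi(\tau)=-\eta\tau-\int_0^\tau\omega_\Gamma(\Gamma'),\qquad Z=e^{\chi}\,\Gamma .$$
Then $\omega_Z(Z')=\chi'+\omega_\Gamma(\Gamma')=-\eta$. Also $\chi(\tau+1)=\chi(\tau)+\eta$, so $Z(\tau)=e^{\eta\tau}\Pi(\tau)$ for a positive periodic curve $\Pi$.

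For small $\delta>0$, put $\tau=(\ln t)/\eta$ and
$$z(t)=\delta Z(\tau)=\delta t\,\Pi(\tau).$$
Then $z'=O(\delta)$ uniformly in $t$, and
$$\phi(z)^TGz'=-\delta\,\phi(\Pi)^TG\Pi\le-\delta\beta,$$
where $\beta=\min_\tau\phi(\Pi)^TG\Pi>0$. Since $1/\hat u_b=1+(Gz')_b+O(\delta^2)$, we can fix $\delta$ so that
$$\tfrac12\le\hat u_b\le\tfrac1s,\qquad\sum_b\frac{\phi_b(z)}{\hat u_b}\le1-\frac{\delta\beta}2 .$$
Set $\theta=1-\delta\beta/4$. If $\theta s\le\rho_b<s$ for all $b$, then $z$ satisfies (7), and Lemma 2 applies. □

### E. Proof of Theorem 4

Reversible routings are covered by Theorem 1. If $B=1$, then $\omega=d\ln z$. If $B=2$, then in the coordinates $\nu=\|z\|_1$ and $x=z_1/\nu$, the form (11) is $d\nu/\nu+h(x)\,dx$ for a continuous function $h$. Both forms are exact, so Theorem 3 gives protection.

For the converse we use the following observation. Suppose a gradient rule is a positive multiple of a smooth vector field $\xi$, and put $\vartheta=\xi^TG\,dz$. Then $\vartheta=(\xi^TGz)\,\omega$ with $\omega$ smooth and closed, so
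$$\vartheta\wedge d\vartheta=0. \tag{12}$$

For SCPF take $\xi=z$. With $y=G^Tz$ and $A=G-G^T$,
$$\vartheta=\sum_by_b\,dz_b,\qquad d\vartheta=\sum_{i<j}A_{ij}\,dz_i\wedge dz_j .$$
So (12) says that $y_iA_{jk}+y_jA_{ki}+y_kA_{ij}=0$ for all distinct $i,j,k$. As $G$ is invertible, $y$ ranges over an open set. If $B\ge3$ this forces $A=0$, so the routing is reversible.

In the remaining cases, Appendix D provides an escape path and Lemma 2 a deterministic competitor. Repeat the first $P\ge2t_0$ time units of its schedule periodically. Lemma 2 is uniform in the initial state. So in each period, with probability at least $p_0$, the backlog is at least $cP/4$ throughout the second half. Hence $\bar n\ge p_0cP/8$. □

### F. Proof of Theorem 5

*(i)* SCPF has the stated property by Theorem 1. Let $\phi$ be any regular rule that has it. By Theorem 3, the form (11) is exact for every reversible routing.

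With $Q=0$, the matrix $G$ can be any positive diagonal matrix. Fix $i\ne j$, set $G_{ii}=G_{jj}=1$, and let the other diagonal entries tend to zero. Loop integrals pass to the limit, so
$$\frac{\phi_i\,dz_i+\phi_j\,dz_j}{\phi_iz_i+\phi_jz_j}$$
is exact on the open orthant. Its potential depends only on $(z_i,z_j)$. The same is then true of $\phi_i/\phi_j$, the ratio of its partial derivatives. By scale invariance,
$$\frac{\phi_i(z)}{\phi_j(z)}=\frac{c_i}{c_j}\,h_{ij}(z_i/z_j),\qquad c_b=\phi_b(\mathbf 1),$$
where $h_{ij}$ is positive and continuous and $h_{ij}(1)=1$.

For distinct $i,j,k$ we have $h_{ij}(x)h_{jk}(y)=h_{ik}(xy)$. Taking $x=1$ or $y=1$ shows that all the $h_{ij}$ are the same function. This function is continuous and multiplicative, so it is $x^\alpha$. Thus $\phi$ is proportional to the field $\xi_b=c_bz_b^\alpha$. We have $\alpha>0$ because $\phi_b\to0$ as $z_b\to0$.

Now take $q_{jk}=q_{kj}=1/2$ with no other transitions, $\gamma_j=\gamma_k=2/3$, and $\gamma_b=1$ elsewhere. This routing is reversible, with $G=I+\frac12(e_je_k^T+e_ke_j^T)$. The coefficient of $dz_i\wedge dz_j\wedge dz_k$ in (12) is
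$$\tfrac12\,\alpha\,\xi_i\,\big(c_jz_j^{\alpha-1}-c_kz_k^{\alpha-1}\big).$$
It vanishes identically only if $\alpha=1$ and $c_j=c_k$. So $\phi$ is SCPF on the open orthant, and by continuity everywhere.

*(ii)* Such a rule would be SCPF by (i), which contradicts Theorem 4.

*(iii)* Let $W$ have i.i.d. coordinates with density $xe^{-x}$ on $(0,\infty)$, and put $\zeta=GW$. Then $\zeta$ has a density, and $\mathbb E[1/\zeta_b]<\infty$ because $\zeta_b\ge W_b/\kappa_b$. Define
$$L(z)=\mathbb E\max_b\frac{(Gz)_b}{\zeta_b},\qquad w_b(z)=\mathbb E\big[\zeta_b^{-1}\,\mathbf 1\{b\text{ attains the maximum}\}\big].$$
For each $z\in\mathbb R_+^B\setminus\{0\}$ the maximizer is almost surely unique. By dominated convergence, $w$ is continuous and $M^T\nabla L=w$. Also $w$ is scale invariant. It remains to show that $w_b(z)>0$ exactly when $z_b>0$, for then $w/\|w\|_1$ is a regular gradient rule.

Suppose $b$ attains the maximum, whose value is $\lambda>0$. Then $X=\lambda\zeta-Gz$ is nonnegative with $X_b=0$. Hence $\lambda W_b-z_b=(MX)_b\le0$, so $z_b>0$.

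Conversely, suppose $z_b>0$. The principal submatrix of $M$ that omits $b$ has a nonnegative inverse with positive diagonal, as in (1). So there is a vector $X$ with $X_b=0$, and with $X_i>0$ and $(MX)_i=1$ for all $i\ne b$. For small $\varepsilon>0$ the vector $W=z+\varepsilon MX$ is positive. It gives $\zeta=Gz+\varepsilon X$, for which $b$ is the unique maximizer. The same holds for all nearby $W$, so $w_b(z)>0$. □

### G. Proof of Theorem 6

*(i)* The linear function $V=\rho^TGN$ has positive coefficients and drift $\sum_b(\rho_b-f_b)$. Since $f_b\ge s\phi_b$, this drift is at most $\sum_b\rho_b-s<0$ when $n>0$. Apply (6) to $V^2$.

*(ii)* Multiplying a path by the arrival rate leaves $\hat u$ and $\phi$ unchanged, so it suffices to construct an escape path for unit arrival rate.

Let $\ell=\ln B$. Define a wave profile $\sigma$ by $\sigma(-\infty)=0$ and
$$\sigma'(x)=\ell^{-1}\min(1,e^{x+\ell-1})\,\mathbf 1\{x<0\}.$$
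Then $\sigma(x)=1$ for $x\ge0$. Since $\sigma'(x+y)\le e^y\sigma'(x)$ for $y\ge0$, we also have $\sigma(x+1)-\sigma(x)\le2\sigma'(x)$.

For $j\in\mathbb Z$, wave $j$ has mass and position
$$A_j(t)=\tfrac12\big(\min(t,e^{j+1})-e^j\big)^+,\qquad y_j(t)=\tfrac B2(\ln t-j).$$
Note that $\sum_jA_j=t/2$. For $b=0,\dots,B$, prescribe the cumulative departures
$$D_b(t)=\Big(\frac12-\frac b{4B^2}\Big)t+\sum_jA_j(t)\,\sigma(y_j(t)-b).$$
Then $D_0(t)=t$. The path $z_b=D_{b-1}-D_b$ has $\hat u_b=D_b'$ and satisfies $t/(4B^2)\le z_b\le t$. With $\pi_{jb}=A_j\,\sigma'(y_j-b)$,
$$\frac14+\frac B{2t}\sum_j\pi_{jb}\le\hat u_b\le1+\frac B{4\ell},\qquad z_b\le\frac t{4B^2}+2\sum_j\pi_{jb}.$$
Therefore
$$\frac{z_b}{\hat u_b}\le\frac t{B^2}+\sum_j\min\Big(8\pi_{jb},\frac{4t}B\Big).$$

A term is nonzero only if $0<y_j<b$, and at most two waves have $0<y_j<B$. For each of them, at most $2\ell+1$ stations have $0<b-y_j\le2\ell$. The stations further ahead contribute at most $8t/B$ in total, because $8\pi_{jb}\le4t\,e^{\ell-(b-y_j)}$. Since $\ell>6.9$,
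$$\sum_b\frac{z_b}{\hat u_b}\le\frac tB+\frac{8t}B(2\ell+3)\le\frac{20\,t\ell}B .$$

The waves with $j\ge\lfloor\ln t-1/2\rfloor$ have total mass at least $\frac12(1-e^{-1/2})t$, and their positions are below $3B/4$. Also $\sigma(-B/4)\le Be^{-B/4}<0.1$. Hence
$$\|z\|_1=t-D_B\ge\sum_jA_j\big(1-\sigma(y_j-B)\big)\ge t/6 .$$

Thus $\sum_b\phi_b(z)/\hat u_b\le120\,\ell/B$. With $\rho_b=125\,s\ell/B<s$, we obtain
$$\sum_b\frac{\phi_b(z)}{\hat f_b}\le\frac{0.96}s,\qquad\frac{\rho_b}4\le\hat f_b\le s+\frac{125\,s}4\le1 .$$
So $z$ is an escape path, and Lemma 2 applies. □

### H. Proof of Theorem 7

For slice $i$, let $S_i$, $F_i$ and $H_i$ count the short users, the first-stage long users and the second-stage long users. Let $n_i$ be their sum. The mean work present at station 2 is
$$W_2=0.6\,S_2/\Lambda+\epsilon F_2+0.3\,H_1,$$
and $W_1$ is defined symmetrically. Say that station 2 is *primed at level $K$* if station 1 is empty, $W_2=K$ and $F_2\le K$. Define this symmetrically for station 1.

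**Claim.** *Fix $\Lambda$ sufficiently large. Suppose station 2 is primed at a sufficiently large level $K$, and let $\tau$ be the first time it empties. With probability $1-O(K^{-1/3})$, station 1 is primed at time $\tau$ at a level of at least $2K$.*

The failure probabilities are summable as the level doubles. So, starting from a large $K$, with positive probability the two stations take turns forever and the network never empties. The chain is irreducible, so it is transient.

To prove the claim, write each arrival and completion process as a time-changed unit Poisson process. With probability $1-O(K^{-1/3})$, all of these stay within $K^{2/3}$ of their means over the range that can be used by time $11K$. We show that the conclusion holds on this event for large $K$.

If not, take counterexamples with $K\to\infty$, and divide time and all counts by $K$. Along a subsequence, the paths converge uniformly on $[0,11]$ to Lipschitz functions satisfying the mean flow equations, and $\min(\tau/K,11)$ converges to some $\tau^*$. We keep the same notation for the limits. Any bound on service fractions that holds near the limiting state also holds for the limiting rates, almost everywhere.

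*Step 1: the busy period.* Station 2 works at full rate until $\tau^*$, so on $[0,\tau^*]$,
$$W_2(t)=1-(0.1-\epsilon)\,t-0.3\,F_1(t). \tag{13}$$
Hence $\tau^*<10.1$ and $W_2(\tau^*)=0$. On this interval $F_2\le12$, $H_1\le4$ and $H_2(t)\le t/\epsilon$.

Let $t_1$ be the first time at which $W_2=0.01$. Let $t_2\in(0,t_1]$ be the largest time such that $S_1+F_1\le10^{-3}$ on $[0,t_2]$.

*Step 2: short users of slice 2 accumulate.* Let $X=0.6\,S_2/\Lambda$. Suppose $t\le t_2$ and $X(t)<0.005$. Then
$$0.3\,H_1\ge0.01-0.005-12\epsilon,$$
which gives $H_1/n_1>0.8$. So slice 2 receives at most $5/9$ of station 2, and $X'\ge0.6-5/9>0.04$. It follows that $X(t)\ge\min(0.04\,t,\,0.005)\ge t/2500$. That is,
$$S_2(t)\ge\Lambda t/1500\qquad\text{on }[0,t_2]. \tag{14}$$

*Step 3: slice 1 has few users at station 1.* On $(0,t_2]$ we have $n_1\le5$, and (14) gives $H_2/n_2\le\mu:=1500/(\epsilon\Lambda)$. So a mass $x$ of slice 1 users at station 1 receives at least the fraction $x/(S_1+F_1+5\mu)$.

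For $\Lambda\ge0.6/\epsilon$, the work $U=0.6\,S_1/\Lambda+\epsilon F_1$ is at most $\epsilon(S_1+F_1)$. Whenever $U>10\epsilon\mu$, it is therefore served at rate at least $2/3$, while it arrives at rate $0.6+\epsilon$. As $U(0)=0$, we get $U\le10\epsilon\mu$, and so $F_1\le10\mu$.

Similarly, the short users receive at least $2/3$ whenever $S_1>30\mu$, so $S_1\le30\mu$. Take $\Lambda$ large enough that $40\mu<10^{-3}$. Then continuity forces $t_2=t_1$, and (13) gives $t_1>9.8$.

*Step 4: long users of slice 2 are released together.* Their first stage receives at most the fraction $F_2/S_2$. By (14), the mass that completes this stage by time $t_1$ is at most
$$\frac1\epsilon\int_0^{11}\min\Big(1,\frac{18000}{\Lambda t}\Big)dt,$$
which is below $0.1$ for large $\Lambda$.

Since $\tau^*-t_1<0.3$, the mass that completes the second stage by time $\tau^*$ is at most $0.1+1$. A mass of at least $9.8$ has arrived by then, and $F_2(\tau^*)=0$. Hence $H_2(\tau^*)\ge8.7$ and $W_1(\tau^*)>2.6$. Finally, $F_1(\tau^*)\le10^{-3}+0.3$.

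So for large $K$ along the subsequence, station 1 is primed at time $\tau$ at a level above $2K$. This contradiction proves the claim. □
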